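# SHARP LIMITS OF NON-GAUSSIAN ROBUSTNESS IN EMPIRICAL LIKELIHOOD DISCRIMINANT ANALYSIS OF VECTOR LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Akashi showed that, for scalar linear processes and contiguous hypotheses, the limiting misclassification probability of the empirical likelihood discriminant statistic is free of the fourth cumulant, even if the score function is misspecified. We prove that in dimension two or more no smooth, invertible and nondegenerate score function has this property, and we determine how much of it survives. Let $\varepsilon$ bound the root mean square misspecification, let $\kappa$ bound the fourth cumulants of the i.i.d. innovations, and let $\varepsilon\to0$ after the sample size has tended to infinity. If $\kappa\varepsilon^4\to\infty$, then for every such score function the worst-case error tends to $1/2$, even for the best classification rule. Robustness is retained under $\kappa\varepsilon^4\to0$ if the tangent space of the score function is invariant under right multiplication by constant matrices. For all other score functions, and almost all directions of the alternative, the empirical likelihood statistic already fails when $\kappa\varepsilon^2\to\infty$. In both cases we find the exact worst-case limits at the critical order.

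## 1 Introduction

Discriminant statistics for stationary time series are usually derived from a Gaussian likelihood and then applied to data which need not be Gaussian. Such a statistic is called *non-Gaussian robust* if its limiting misclassification probabilities under contiguous hypotheses do not involve the fourth cumulants of the innovations. For a correctly specified model with an innovation-free parameter, this property goes back to Hosoya and Taniguchi [5] and Zhang and Taniguchi [15]; see also Kakizawa [6].

Akashi [1] dispensed with correct specification by using the empirical likelihood of Owen [12], in the frequency domain form of Monti [9] and Ogata and Taniguchi [11]. The statistician chooses a parametric family of spectral densities, called the score function. The two categories are two values of the parameter fitted by this family. Theorem 3 of [1] gives non-Gaussian robustness in two cases: for correctly specified vector processes with an innovation-free parameter, and for scalar processes under arbitrary misspecification.

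The scalar result comes from the cancellation which also underlies the ratio statistics of Dahlhaus and Janas [4]; see Nordman and Lahiri [10] and Kreiss and Paparoditis [7]. It is known that this cancellation can fail for particular multivariate statistics, such as sample cross-correlations (Su and Lund [14], Meyer and Paparoditis [8]). These results leave open whether another score function, more estimating equations, or another classification rule could restore it. We know of no earlier lower bound covering these possibilities. This paper has two aims:

(I) To show that none of them extends the scalar theorem to vector processes.

(II) To find the exact loss under slight misspecification, and the score functions for which its order is smallest.

The obstruction is visible in the invertible bivariate process
$$X_1(t)=e_1(t)-\delta^2e_1(t-1)+\delta\{e_2(t-2)+e_2(t-3)\},\qquad X_2(t)=e_2(t),\qquad 0<\delta<1 .$$
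If $e_1$ and $e_2$ are independent white noises of variance one, its lag one autocovariance matrix is zero. With variances $\sigma_1^2$ and $\sigma_2^2$, one entry becomes $\delta^2(\sigma_2^2-\sigma_1^2)$. Thus a weak delayed echo makes a fluctuation of the innovation variances look like serial dependence, and contributes a variance of order $\kappa\delta^4/n$. We shall hide such echoes from an arbitrary finite set of estimating equations. For the best score functions they turn out to be exactly the least favourable misspecifications.

Section 2 gives the setting, and Section 3 defines two worst-case errors. Section 4 contains the main results. Section 5 draws the consequences for the choice of a score function, and Section 6 treats two examples. The proofs are in Section 7.

We write $M'$, $M^*$ and $\|M\|_E$ for the transpose, the conjugate transpose and the Euclidean norm of a matrix, and $\operatorname{Re}M=(M+M^*)/2$. Functions of $z=e^{i\omega}$ have real Fourier coefficients, and
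$$\langle U,V\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}[U^*V]\,d\omega,\qquad \|U\|_2=\langle U,U\rangle^{1/2}.$$
The supremum over $\omega$ of the operator norm is $\|U\|_\infty$, and $U_+$ is the part of $U$ containing the positive powers of $z$. The lag operator is $L$, and $\Phi$ is the standard normal distribution function.

## 2 Fundamental setting

Let $\mathcal W$ be the Banach algebra of $s\times s$ functions $G(z)=\sum_{j\ge0}G_jz^j$ with $\sum_j(1+j)\|G_j\|_E<\infty$. Let $\mathcal W_0=\{G\in\mathcal W:G_0=0\}$. We call $G$ *invertible* if $\det G(z)\ne0$ for $|z|\le1$; then $G^{-1}\in\mathcal W$ by Wiener's lemma. We observe $X(1),\dots,X(n)$ from
$$X(t)=G(L)e(t),\qquad G\in\mathcal W\text{ invertible}.\tag{1}$$

**Assumption 1.** The $e(t)$ are i.i.d. with mean zero and covariance matrix $I$, and $E\exp(\delta|e(t)|)<\infty$ for some $\delta>0$.

The spectral density matrix is $g=GG^*/2\pi$. For a real symmetric matrix $M$, the fourth cumulants $\kappa_{ijkl}$ of $e=e(t)$ define
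$$\kappa_e(M)=\sum_{i,j,k,l}\kappa_{ijkl}M_{ij}M_{kl}=\operatorname{Var}(e'Me)-2\|M\|_E^2 .$$
For $\kappa>0$, let $\mathcal E(\kappa)$ be the set of laws satisfying Assumption 1 and $\kappa_e(M)\le\kappa\|M\|_E^2$ for all such $M$.

If the coordinates of $e$ in an orthonormal basis $(v_i)$ are independent with fourth cumulant $\kappa$, then $\kappa_e(M)=\kappa\sum_i(v_i'Mv_i)^2$. Taking an eigenbasis of $M$ gives
$$\max_{e\in\mathcal E(\kappa)}\kappa_e(M)=\kappa\|M\|_E^2 .\tag{2}$$

The score function is $f(\omega;\theta)=B_\theta B_\theta^*/2\pi$, where $\theta$ ranges over a small compact neighbourhood of $\theta_1\in\mathbb R^p$.

**Assumption 2.**

(i) The map $\theta\mapsto B_\theta\in\mathcal W$ is three times continuously differentiable, each $B_\theta$ is invertible, and $B_\theta(0)$ does not depend on $\theta$.

(ii) With $B=B_{\theta_1}$, the linear map
$$\mathbb R^p\ni\xi\longmapsto b_\xi=B^{-1}\sum_\alpha\xi_\alpha\frac{\partial B_\theta}{\partial\theta_\alpha}\Big|_{\theta=\theta_1}\in\mathcal W_0$$
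is injective.

The range $\mathcal T$ of this map is the *tangent space*. We call the score function *right invariant* if $bM\in\mathcal T$ for every $b\in\mathcal T$ and every constant real $s\times s$ matrix $M$.

## 3 Empirical likelihood classification and worst-case errors

As in [1], the process has *pivotal quantity* $\theta$ if
$$\frac{\partial}{\partial\theta}\int_{-\pi}^{\pi}\operatorname{tr}[f(\omega;\theta)^{-1}g(\omega)]\,d\omega=0 .\tag{3}$$
For a fixed $h\ne0$, the categories are
$$\Pi_1:\theta=\theta_1,\qquad \Pi_2:\theta=\theta_{2n}=\theta_1+h/\sqrt n .$$
Let $I_n$ be the periodogram matrix, and put
$$m_t(\theta)=\frac{\partial}{\partial\theta}\operatorname{tr}[f(2\pi t/n;\theta)^{-1}I_n(2\pi t/n)],\qquad P_n(\theta)=\frac1n\sum_{t=1}^nm_t(\theta).$$
Let $R(\theta)$ be the maximum of $\prod_t nw_t$ over probability vectors $(w_t)$ with $\sum_tw_tm_t(\theta)=0$. The *empirical likelihood rule* chooses $\Pi_1$ exactly when $R(\theta_1)>R(\theta_{2n})$. We write $\Pr(k|j)$ for the probability of choosing $\Pi_k$ under $\Pi_j$.

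Write $G=B\Psi$. For $b\in\mathcal T$ put
$$A_\Psi(b)=\Psi^*(\operatorname{Re}b)\Psi,\qquad \Gamma_\Psi(b)=\frac1{2\pi}\int_{-\pi}^{\pi}A_\Psi(b)\,d\omega .$$
The matrix $\Gamma_\Psi(b)$ is real and symmetric. The derivative of $f^{-1}$ at $\theta_1$ in the direction $\xi$ is $-4\pi (B^*)^{-1}(\operatorname{Re}b_\xi)B^{-1}$. Hence (3) at $\theta_1$ reads
$$\operatorname{tr}\Gamma_\Psi(b)=\langle b,\Psi\Psi^*\rangle=0\qquad(b\in\mathcal T).\tag{4}$$
Let $F$ be the Hessian of $(2\pi)^{-1}\int\operatorname{tr}[f^{-1}g]\,d\omega$ at $\theta_1$. Define symmetric matrices $W$ and $\Sigma$ by
$$\xi'W\xi=4\|A_\Psi(b_\xi)\|_2^2+4\|\operatorname{tr}A_\Psi(b_\xi)\|_2^2,\qquad 
\xi'\Sigma\xi=8\|A_\Psi(b_\xi)\|_2^2+4\kappa_e(\Gamma_\Psi(b_\xi)).\tag{5}$$
These are the matrices of [1] in our notation, and $W$ is positive definite. The cumulant conditions of [1] follow from $G\in\mathcal W$ and the exponential moment. We may therefore quote the following result.

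**Lemma 1** (Akashi [1], Theorem 2 and its proof). *Under Assumptions 1 and 2 and (4), $\sqrt nP_n(\theta_1)$ converges in law to $N(0,\Sigma)$. If $\xi=W^{-1}Fh$ satisfies $\xi'\Sigma\xi>0$, the empirical likelihood rule has*
$$\lim_{n\to\infty}\Pr(2|1)=\Phi\Big(-\frac{\xi'Fh}{2\sqrt{\xi'\Sigma\xi}}\Big).$$

For this $\xi$ we write $a_\Psi=b_\xi$. If $s=1$, then (4) forces $\Gamma_\Psi=0$, which is the scalar robustness theorem of [1].

Under correct specification, $\Psi=I$, we also have $\Gamma_\Psi=0$. Differentiating the identity $\int\operatorname{tr}[(\partial f^{-1}/\partial\theta)f]\,d\omega=0$ gives $\xi'F\xi=2\|b_\xi\|_2^2$ for every $\xi$ in this case. Thus $a=a_I$ is the element of $\mathcal T$ determined by
$$\langle a,b\rangle+\langle\operatorname{tr}a,\operatorname{tr}b\rangle=\langle b_h,b\rangle\qquad(b\in\mathcal T).\tag{6}$$
The limit in Lemma 1 is then $\Phi(-\Delta/2)$, where $\Delta=\langle a,b_h\rangle/\|a\|_2>0$.

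We now allow misspecification. Let $\mathcal M_\theta(\varepsilon)$ be the set of $\Psi\in\mathcal W$ such that
$$\|\Psi-I\|_2<\varepsilon,\qquad\|\Psi-I\|_\infty<1/2,$$
and such that $G=B_\theta\Psi$ has pivotal quantity $\theta$. The first norm is the root mean square difference between the model residual $B_\theta(L)^{-1}X(t)$ and the innovation $e(t)$. The second condition keeps the process away from noninvertibility.

The worst-case error of the empirical likelihood rule is
$$\mathcal R_{\rm EL}(\varepsilon,\kappa)=\sup\Big\{\lim_{n\to\infty}\Pr(2|1):\ \Psi\in\mathcal M_{\theta_1}(\varepsilon),\ e\in\mathcal E(\kappa)\Big\}.$$

To treat arbitrary rules, we define an *admissible pair* to consist of

- a process under $\Pi_1$, given by $\Psi\in\mathcal M_{\theta_1}(\varepsilon)$ and $e\in\mathcal E(\kappa)$;
- for all large $n$, a process under $\Pi_2$, given by $\Psi_n\in\mathcal M_{\theta_{2n}}(\varepsilon)$ and $e_n\in\mathcal E(\kappa)$, where $\Psi_n\to\Psi$ in $\mathcal W$, $e_n\to e$ in law, and $E|e_n|^4\to E|e|^4$.

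Set
$$\mathcal R_{\rm all}(\varepsilon,\kappa)=\sup_{\text{pairs}}\ \liminf_{n\to\infty}\ \inf_{\text{rules}}\ \tfrac12\{\Pr(2|1)+\Pr(1|2)\}.$$
A rule here is any measurable function of $X(1),\dots,X(n)$. It may use full knowledge of both processes.

## 4 Main results

From now on $s\ge2$, $h\neq0$, and Assumptions 1 and 2 hold. The number $p$ of estimating equations is arbitrary but fixed.

We first show that failure of robustness is the typical case. Let $\mathcal G$ be the set of everywhere positive definite spectral density matrices with pivotal quantity $\theta_1$ whose Fourier coefficients satisfy $\sum_j(1+|j|)\|g_j\|_E<\infty$. We give $\mathcal G$ the topology of this norm.

**Theorem 1.** *For every $g$ in an open dense subset of $\mathcal G$, there are an invertible $G\in\mathcal W$ with $GG^*=2\pi g$ and constants $d,\rho>0$ with the following property. If the components of $e(t)$ in (1) are independent with fourth cumulant $\kappa\ge0$, the empirical likelihood rule has*
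$$\lim_{n\to\infty}\Pr(2|1)=\Phi\Big(-\frac d{2\sqrt{1+\rho\kappa}}\Big).$$

Next we measure the effect. Let $\mathcal Z$ be the set of real symmetric $s\times s$ matrices $Z$ with $\operatorname{tr}Z=0$ and $\|Z\|_E=1$. For $b\in\mathcal T$ and $Z\in\mathcal Z$, define
$$\gamma_1(b,Z)=\min_{k\in\mathcal T}\|bZ-k\|_2,\qquad
\gamma_2(b,Z)=\max_{\zeta}\max_\omega\lambda_{\max}\big(\operatorname{Re}[b(e^{i\omega})(\zeta I-Z)]\big),$$
where $\zeta$ runs over the eigenvalues of $Z$. For $b\ne0$, $c\ge0$ and $r=1,2$, put
$$\Delta_r(b,Z;c)=\frac{\langle b,b_h\rangle}{\{\|b\|_2^2+c\,\gamma_r(b,Z)^2\}^{1/2}} .$$
All limits below are along arbitrary sequences $(\varepsilon,\kappa)$ with $\varepsilon\to0$.

**Theorem 2.** *Let $r\in\{1,2\}$ and $\kappa\varepsilon^{2r}\to c\in[0,\infty)$. Then*
$$\liminf\mathcal R_{\rm EL}(\varepsilon,\kappa)\ge\Phi\Big(-\frac12\min_{Z\in\mathcal Z}\Delta_r(a,Z;c)\Big).$$
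*If $r=1$, or if the score function is right invariant, the limit exists and equality holds.*

The next theorem shows that the loss belongs to the classification problem itself. In the formula, an arbitrary rule can only replace $a$ by a better element of $\mathcal T$.

**Theorem 3.** *Let $r\in\{1,2\}$ and $\kappa\varepsilon^{2r}\to c\in[0,\infty)$. Then*
$$\liminf\mathcal R_{\rm all}(\varepsilon,\kappa)\ge\Phi\Big(-\frac12\min_{Z\in\mathcal Z}\ \max_{b\in\mathcal T\setminus\{0\}}\Delta_r(b,Z;c)\Big).$$
*If $r=1$, or if the score function is right invariant, the limit exists and equality holds.*

## 5 The attainable degree of non-Gaussian robustness

The quantity $\gamma_1$ can be removed by the choice of score function, but $\gamma_2$ cannot. This gives a dichotomy.

**Theorem 4.**

(i) *For every score function, $\kappa\varepsilon^4\to\infty$ implies $\mathcal R_{\rm EL}\to1/2$ and $\mathcal R_{\rm all}\to1/2$.*

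(ii) *If the score function is right invariant, then $\mathcal R_{\rm EL}\to\Phi(-\Delta/2)$ if and only if $\kappa\varepsilon^4\to0$.*

(iii) *If it is not right invariant, then for all $h$ outside a proper linear subspace, $\mathcal R_{\rm EL}\to\Phi(-\Delta/2)$ if and only if $\kappa\varepsilon^2\to0$. For these $h$, $\kappa\varepsilon^2\to\infty$ implies $\mathcal R_{\rm EL}\to1/2$.*

One might still hope to make the coefficient of $\kappa\varepsilon^4$ small by using many estimating equations. Let $C_s$ be the largest constant such that
$$\liminf\mathcal R_{\rm EL}(\varepsilon,\kappa)\ge\Phi\Big(-\frac{\Delta}{2\sqrt{1+C_sc}}\Big)\qquad\text{whenever }\kappa\varepsilon^4\to c<\infty,$$
for every $p$, every score function satisfying Assumption 2, and every $h\ne0$.

**Theorem 5.** *We have $C_2=1/4$. For $s\ge3$, we have $3/(4s)\le C_s\le1/s$.*

We have not determined $C_s$ exactly for $s\ge3$.

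## 6 Examples

Put $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

### 6.1 Example 1: moving average score functions

Let $B_\theta=I+\Theta_1z+\dots+\Theta_mz^m$, with all entries free. Then
$$\mathcal T=\{B^{-1}(E_1z+\dots+E_mz^m):E_j\in\mathbb R^{s\times s}\},$$
so the score function is right invariant at every invertible $B$.

Take $s=2$, $m=1$, $B=I$ and $b_h=\delta zJ$ with $\delta>0$. By (6), $a=b_h$ and $\Delta=\sqrt2\,\delta$. The matrices $\zeta I-Z$ are exactly the matrices $\pm\sqrt2\,vv'$ with $v$ a real unit vector. Since $Jv\perp v$, the eigenvalues of $\operatorname{Re}[zJvv']$ are $\pm1/2$. Hence
$$\gamma_2(a,Z)^2=\delta^2/2=\|a\|_2^2/4\qquad(Z\in\mathcal Z).\tag{7}$$

Now fix $Z=\operatorname{diag}(1,-1)/\sqrt2$. For $b=zE$, put $x=\langle b,zJ\rangle=E_{12}-E_{21}$. Evaluation at $z=i$ gives
$$\gamma_2(b,Z)\ge\max(|E_{12}|,|E_{21}|)/\sqrt2\ge|x|/\sqrt8 .$$
Also $\|b\|_2^2\ge x^2/2$, so $\Delta_2(b,Z;c)\le\Delta(1+c/4)^{-1/2}$. By (7) and Theorems 2 and 3,
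$$\lim\mathcal R_{\rm EL}=\lim\mathcal R_{\rm all}=\Phi\Big(-\frac{\Delta}{2\sqrt{1+c/4}}\Big)\qquad(\kappa\varepsilon^4\to c).$$
Here the worst-case error of the empirical likelihood rule equals the bound for arbitrary rules, for every $c$. For $\Delta=4$ the values are as follows.

| $c$ | 0 | 4 | 12 | 60 |
|---|---|---|---|---|
| limiting error | 0.023 | 0.079 | 0.159 | 0.309 |

### 6.2 Example 2: autoregressive score functions

Let $B_\theta=(I-\Theta z)^{-1}$, with all entries free. Then $\mathcal T=\{zEB:E\in\mathbb R^{s\times s}\}$. Comparing the first two coefficients shows that $zBM\in\mathcal T$ requires $\Theta M=M\Theta$. Hence the score function is right invariant exactly when $\Theta$ is a multiple of $I$. At all other points it falls under Theorem 4 (iii), and so is less robust than a moving average score function.

For instance, take $\Theta=\operatorname{diag}(\varrho,-\varrho)$ with $|\varrho|<1$, and $b_h=\delta zJB$. Then $a=b_h$. The columns of an element of $\mathcal T$ are constant vectors multiplied by $z/(1-\varrho z)$ and $z/(1+\varrho z)$, respectively. The squared sine of the angle between these two functions is $4\varrho^2/(1+\varrho^2)^2$.

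The diagonal part of $Z$ preserves $\mathcal T$. Its off-diagonal part exchanges the columns, with a factor of modulus at most $1/\sqrt2$. Therefore
$$\lim\mathcal R_{\rm EL}=\Phi\Big(-\frac\Delta2\Big\{1+\frac{2c\varrho^2}{(1+\varrho^2)^2}\Big\}^{-1/2}\Big)\qquad(\kappa\varepsilon^2\to c).$$

## 7 Proofs

Let $\mathsf P$ be the orthogonal projection onto $\mathcal T$, and write $\mathcal M(\varepsilon)=\mathcal M_{\theta_1}(\varepsilon)$. All norms on $\mathcal T$ are equivalent. Remainder terms involving $b$ are uniform on bounded subsets of $\mathcal T$. The functions $\gamma_1$ and $\gamma_2$ are continuous, and positively homogeneous in $b$.

Let $\Psi=I+H\in\mathcal W$, let $b\in\mathcal W_0$, and let $M$ be real symmetric. Since $M+MH^*$ contains no positive power of $z$,
$$\langle b,\Psi M\Psi^*\rangle=\langle bM,H\rangle+\langle b,HMH^*\rangle .\tag{8}$$
For $b\in\mathcal T$, the left side equals $\operatorname{tr}[M\Gamma_\Psi(b)]$. Under (4), $\Gamma_\Psi(b)$ has trace zero, so
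$$\|\Gamma_\Psi(b)\|_E=\max_{Z\in\mathcal Z}\operatorname{tr}[Z\Gamma_\Psi(b)].\tag{9}$$

**Lemma 2.** *Let $b\in\mathcal T$, $Z\in\mathcal Z$ and $\Psi\in\mathcal M(\varepsilon)$.*

(i) *If $b\neq0$, then $\gamma_2(b,Z)>0$.*

(ii) *We have $\operatorname{tr}[Z\Gamma_\Psi(b)]\le\varepsilon\gamma_1(b,Z)+O(\varepsilon^2)$, uniformly in $Z$ and $\Psi$.*

(iii) *If the score function is right invariant, then $\operatorname{tr}[Z\Gamma_\Psi(b)]\le\varepsilon^2\gamma_2(b,Z)$.*

*Proof.* (i) Suppose that $\gamma_2(b,Z)\le0$. For every eigenvalue $\zeta$, the function $\operatorname{Re}[b(\zeta I-Z)]$ is then negative semidefinite and has integral zero. It therefore vanishes, and so does its part $b(\zeta I-Z)/2$ with positive powers. Since $Z$ has two distinct eigenvalues, subtraction gives $b=0$.

(ii) For $k\in\mathcal T$, (4) and (8) give $\langle k,H\rangle=-\langle k,HH^*\rangle=O(\varepsilon^2)$. Taking $k=\mathsf P(bZ)$ and using (8) again, we obtain
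$$\operatorname{tr}[Z\Gamma_\Psi(b)]=\langle bZ-k,H\rangle+O(\varepsilon^2).$$
The Cauchy–Schwarz inequality gives the claim.

(iii) Now $bZ\in\mathcal T$, so $\langle bZ,H\rangle=-\langle bZ,HH^*\rangle$. Write $Z=\sum_i\zeta_iv_iv_i'$ with an orthonormal basis $(v_i)$, and put $u_i=Hv_i$. Then (8) becomes
$$\operatorname{tr}[Z\Gamma_\Psi(b)]=\sum_i\langle b(\zeta_iI-Z),u_iu_i^*\rangle
=\sum_i\frac1{2\pi}\int_{-\pi}^{\pi} u_i^*\operatorname{Re}[b(\zeta_iI-Z)]u_i\,d\omega .$$
This is at most $\gamma_2(b,Z)\sum_i\|u_i\|_2^2=\gamma_2(b,Z)\|H\|_2^2$. ∎

**Lemma 3.** *If $\Psi\in\mathcal W$ and $\|\Psi-I\|_\infty$ is smaller than a constant depending only on $\mathcal T$, then there is $k\in\mathcal T$ such that $\Psi+k$ satisfies (4) and $\|k\|_2\le2\|\mathsf P(\Psi\Psi^*)\|_2$.*

*Proof.* Put $H=\Psi-I$. Since $\mathsf P(k^*)=0$, condition (4) for $\Psi+k$ is
$$k=-\mathsf P(\Psi\Psi^*)-\mathsf P(kH^*+Hk^*+kk^*).$$
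We have $\|\mathsf P(\Psi\Psi^*)\|_2=O(\|H\|_\infty)$. For small $\|H\|_\infty$, the right side is therefore a contraction of the closed ball in $\mathcal T$ of radius $2\|\mathsf P(\Psi\Psi^*)\|_2$ into itself. ∎

The next lemma constructs the least favourable processes. It does not require right invariance.

**Lemma 4.** *Fix $Z\in\mathcal Z$ and $r\in\{1,2\}$. There is a convex set $\mathcal K\subset\mathcal T$ with*
$$\sup_{\eta\in\mathcal K}\langle b,\eta\rangle=\gamma_r(b,Z)\qquad(b\in\mathcal T)\tag{10}$$
*such that, for each $\eta\in\mathcal K$ and all small $\varepsilon$, some $\Psi_\varepsilon\in\mathcal M(\varepsilon)$ satisfies*
$$\operatorname{tr}[Z\Gamma_{\Psi_\varepsilon}(b)]=\varepsilon^r\langle b,\eta\rangle+O(\varepsilon^{r+1})\qquad(b\in\mathcal T).\tag{11}$$

*Proof.* For $r=1$, let
$$\mathcal K=\{\mathsf P(UZ):U\in\mathcal W_0,\ U\perp\mathcal T,\ \|U\|_2<1\}.$$
Since $\langle b,UZ\rangle=\langle bZ,U\rangle$, (10) holds. By (8), the function $I+\varepsilon U$ satisfies (11), and it satisfies (4) up to $O(\varepsilon^2)$. Adding the correction of Lemma 3 gives $\Psi_\varepsilon$.

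For $r=2$, let $\mathcal K$ consist of all
$$\eta=\mathsf P\sum_{l=1}^mu_lu_l^*(\zeta_lI-Z).$$
Here $m$ is arbitrary, the $\zeta_l$ are eigenvalues of $Z$ with repetitions allowed, and the $u_l$ are polynomials in $z$ with coefficients in $\mathbb R^s$ and $\sum_l\|u_l\|_2^2<1$. Rescaling and concatenating two such lists shows that $\mathcal K$ is convex.

Let $S$ be a continuous Hermitian function with real Fourier coefficients. Multiplication by $S$ is a real symmetric operator on coefficient sequences, and the top of its spectrum is $\max_\omega\lambda_{\max}(S)$. Finitely supported sequences are dense, and the quadratic form is shift invariant. Hence this number is the supremum of $\langle S,uu^*\rangle$ over real vector polynomials $u$ of norm one. Applying this to $S=\operatorname{Re}[b(\zeta I-Z)]$ and using $\gamma_2\ge0$ proves (10).

Given $\eta$, choose real unit vectors $v_l$ with $Zv_l=\zeta_lv_l$. For an integer $N$ exceeding the degrees of the $u_l$, set
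$$U=\sum_lz^{lN}u_lv_l',\qquad Q=\sum_lu_lu_l^*,\qquad \Psi=I+\varepsilon U-\varepsilon^2Q_+ .$$
Then $\|U\|_2^2=\sum_l\|u_l\|_2^2<1$, and $\|U\|_\infty$ is bounded in $N$. For $M\in\{I,Z\}$, (8) gives
$$\langle b,\Psi M\Psi^*\rangle=\varepsilon\langle bM,U\rangle+\varepsilon^2\{\langle b,UMU^*\rangle-\langle bM,Q\rangle\}+O(\varepsilon^3),$$
uniformly in $N$. By the Riemann–Lebesgue lemma, as $N\to\infty$,
$$\langle bM,U\rangle\to0,\qquad\langle b,UMU^*\rangle\to\sum_l(v_l'Mv_l)\langle b,u_lu_l^*\rangle .$$
Since $\mathcal T$ is finite dimensional, we can choose $N=N(\varepsilon)$ so large that
$$\langle b,\Psi M\Psi^*\rangle=\varepsilon^2\sum_l\big\langle b\{(v_l'Mv_l)I-M\},u_lu_l^*\big\rangle+O(\varepsilon^3).$$
The sum is zero for $M=I$, and equals $\langle b,\eta\rangle$ for $M=Z$. Lemma 3 now gives $k=O(\varepsilon^3)$ such that $\Psi_\varepsilon=\Psi+k$ satisfies (4) and (11). For small $\varepsilon$ it belongs to $\mathcal M(\varepsilon)$. ∎

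We shall also use the following estimates, which are uniform in $\Psi\in\mathcal M(\varepsilon)$. Both $\|\Psi\Psi^*-I\|_2$ and $\|A_\Psi(b)-\operatorname{Re}b\|_2$ are $O(\varepsilon)$. Hence $\Gamma_\Psi(b)=O(\varepsilon)$, $a_\Psi=a+O(\varepsilon)$, and for $b=b_\xi$,
$$\tfrac12\xi'Fh=\langle b,b_h\rangle+O(\varepsilon)\|b\|_2,\qquad
\tfrac14\xi'\Sigma\xi=\{1+O(\varepsilon)\}\|b\|_2^2+\kappa_e(\Gamma_\Psi(b)).\tag{12}$$
The remainders do not depend on the law of $e$. Since $\kappa_e(M)\ge-2\|M\|_E^2$, the matrix $\Sigma$ is positive definite for small $\varepsilon$.

**Proof of Theorem 1.** We use the factorization theorem for weighted Wiener algebras (see Cheng and Pourahmadi [3]). It states that an everywhere positive definite $g$ with $\sum_j(1+|j|)\|g_j\|_E<\infty$ equals $GG^*/2\pi$ for an invertible $G\in\mathcal W$, unique up to a constant orthogonal right factor. Such a factor only conjugates $\Gamma_\Psi$. Thus
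$$\chi(g)=\|\Gamma_\Psi(a_\Psi)\|_E^2,\qquad\Psi=B^{-1}G,$$
is well defined on $\mathcal G$.

Normalize $G_0$ to be symmetric positive definite. On functions with symmetric constant term, the derivative of $G\mapsto GG^*$ is bijective. Indeed, with $Y=G^{-1}\dot G$, the equation $\dot GG^*+G\dot G^*=S$ becomes
$$Y+Y^*=G^{-1}S(G^*)^{-1}.$$
This determines $Y_j$ for $j\ge1$. It also determines $G_0^{-1}\dot G_0+\dot G_0G_0^{-1}$, and hence the symmetric matrix $\dot G_0$. By the analytic inverse function theorem, $G$ depends real analytically on $g$. Since $W$ is always invertible, so does $\chi$.

By Lemma 2 (i), we can apply Lemma 4 with $r=2$ and $\langle a,\eta\rangle>0$. Together with $a_\Psi=a+O(\varepsilon)$, this gives $g^\circ\in\mathcal G$ with $\chi(g^\circ)>0$. The set $\mathcal G$ is convex. On the segment from any $g\in\mathcal G$ to $g^\circ$, the analytic function $\chi$ has finitely many zeros. Hence $\{\chi>0\}$ is open and dense.

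For $g$ in this set, choose the orthogonal factor so that $\Gamma_\Psi(a_\Psi)$ is diagonal. Then $\kappa_e(\Gamma_\Psi(a_\Psi))=\kappa\chi(g)$. Moreover $\xi=W^{-1}Fh\ne0$, so $\xi'Fh=\xi'W\xi>0$. Lemma 1 and (5) finish the proof. ∎

**Proof of Theorem 2.** By Lemma 1, (2) and (12),
$$\mathcal R_{\rm EL}(\varepsilon,\kappa)=\sup_{\Psi\in\mathcal M(\varepsilon)}\Phi\left(-\frac{\langle a,b_h\rangle+O(\varepsilon)}{2\{\|a\|_2^2+O(\varepsilon)+\kappa\|\Gamma_\Psi(a_\Psi)\|_E^2\}^{1/2}}\right).$$
By (9), Lemma 4 and $a_\Psi=a+O(\varepsilon)$,
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-r}\sup_{\Psi\in\mathcal M(\varepsilon)}\|\Gamma_\Psi(a_\Psi)\|_E\ge\max_{Z\in\mathcal Z}\gamma_r(a,Z).$$
If $r=1$, or if the score function is right invariant, Lemma 2 gives the reverse inequality for the upper limit. Substitution proves the theorem. ∎

**Proof of Theorem 3.** The lower bound follows Stein's method of a least favourable submodel [13]. Moving a moment by means of rare large values is a device going back to Bahadur and Savage [2].

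*Step 1: splitting the alternative.* Fix $Z\in\mathcal Z$ and $D>\max_b\Delta_r(b,Z;c)$. With $\mathcal K$ from Lemma 4, the set
$$\mathcal S=\{\beta+\tau\sqrt c\,\eta:\ \beta\in\mathcal T,\ \eta\in\mathcal K,\ \tau\ge0,\ \|\beta\|_2^2+\tau^2\le D^2\}$$
is convex. By (10), its support function is $D\{\|b\|_2^2+c\gamma_r(b,Z)^2\}^{1/2}$. This exceeds $\langle b,b_h\rangle$ for every $b\ne0$. The separation theorem gives $b_h\in\mathcal S$, that is,
$$b_h=\beta+\tau\sqrt c\,\eta,\qquad\|\beta\|_2^2+\tau^2\le D^2 .\tag{13}$$
For this $\eta$, take $\Psi=\Psi_\varepsilon$ from Lemma 4 and put $G=B\Psi$. We shall produce the first term of (13) by changing the filter, and the second by changing the innovation variances. Limits in $n$ are taken with $\varepsilon$ small and $\varepsilon,\kappa$ fixed.

*Step 2: the innovations.* Write $Z=\sum_i\zeta_iv_iv_i'$ with an orthonormal basis $(v_i)$. Choose $q>0$ with $\max(q,\sqrt{\kappa q})\le\varepsilon$, and put $\sigma^2=1-\sqrt{\kappa q}$. Let
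$$e(t)=\sigma w(t)+(\kappa/q)^{1/4}\sum_io_i(t)v_i .$$
All variables here are independent, $w(t)\sim N(0,I)$, and $o_i(t)\in\{0,\pm1\}$ is symmetric with $\Pr(o_i(t)\ne0)=q$. The coordinates of $e(t)$ in the basis $(v_i)$ have variance one and fourth cumulant $\kappa(1-3q)<\kappa$.

Define $e^\circ(t)$ by the same formula, changing only $\Pr(o_i(t)\neq0)$ to $q+n^{-1/2}\tau\sqrt q\,\zeta_i$. Its covariance matrix is
$$K_n=I+n^{-1/2}\tau\sqrt\kappa\,Z .$$
For large $n$, both $e$ and $e_n=K_n^{-1/2}e^\circ$ belong to $\mathcal E(\kappa)$. Also $e_n\to e$ in law, with convergence of fourth moments.

*Step 3: the filter.* Under $\Pi_2$, let $X^\circ(t)=G_n(L)e^\circ(t)$, where $G_n=G(I+n^{-1/2}\beta_n)$ and $\beta_n\in\mathcal T$ is to be chosen.

Multiply equation (3) at $\theta_{2n}$ by $\sqrt n$. By (4) and Assumption 2, the resulting equation is continuously differentiable in $(n^{-1/2},\beta_n)$, including at $n^{-1/2}=0$. There it is the following linear equation for an unknown $\beta^\varepsilon\in\mathcal T$:
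$$\tfrac12\xi'Fh=\langle b_\xi,\Psi(2\operatorname{Re}\beta^\varepsilon)\Psi^*\rangle+\tau\sqrt\kappa\operatorname{tr}[Z\Gamma_\Psi(b_\xi)]\qquad(\xi\in\mathbb R^p).$$
The first term on the right is $\langle b_\xi,\beta^\varepsilon\rangle+O(\varepsilon)\|b_\xi\|_2\|\beta^\varepsilon\|_2$. Thus the equation is nonsingular for small $\varepsilon$. By (11)–(13), its solution satisfies $\beta^\varepsilon\to\beta$ as $\varepsilon\to0$.

The implicit function theorem gives $\beta_n\to\beta^\varepsilon$ for which $X^\circ$ has pivotal quantity exactly $\theta_{2n}$. Moreover,
$$\Psi_n=B_{\theta_{2n}}^{-1}G_nK_n^{1/2}\to\Psi\quad\text{in }\mathcal W .$$
The inequalities defining $\mathcal M_\theta(\varepsilon)$ are strict, so we have an admissible pair.

*Step 4: the likelihood ratio.* Let $T_n(G)$ be the lower triangular block Toeplitz matrix of $G$ with $n$ block rows. The map $T_n$ is multiplicative. The stacked observations under the two categories are
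$$T_n(G)\mathbf e+\mathbf u\qquad\text{and}\qquad T_n(G_n)\mathbf e^\circ+\mathbf u^\circ .$$
Here $\mathbf e,\mathbf e^\circ$ contain the innovations at times $1,\dots,n$, and $\mathbf u,\mathbf u^\circ$ are the contributions of earlier innovations.

Couple the earlier innovations so that $E|e(t)-e^\circ(t)|=O(n^{-1/2})$. Since $G\in\mathcal W$ and $G_n-G=O(n^{-1/2})$ in $\mathcal W$, we get $E|\mathbf u-\mathbf u^\circ|=O(n^{-1/2})$. Given the past and all the $o_i(t)$, the second observation vector is Gaussian with covariance $\sigma^2T_n(G_n)T_n(G_n)'$. The norm of $T_n(G_n)^{-1}$ is at most $\|G_n^{-1}\|_\infty=O(1)$. Hence replacing $\mathbf u^\circ$ by $\mathbf u$ changes its law by $O(n^{-1/2})$ in total variation.

After this replacement, both observations have the form $T_n(G)\mathbf y+\mathbf u$ with $\mathbf u$ independent of $\mathbf y$. Under $\Pi_1$ we have $\mathbf y=\mathbf e$, and under $\Pi_2$ we have $\mathbf y=T_n(I+n^{-1/2}\beta_n)\mathbf e^\circ$. Revealing $\mathbf y$ and the $o_i(t)$, $1\le t\le n$, can only decrease the least error.

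Put $\boldsymbol\mu=T_n\big(\beta_n(I+n^{-1/2}\beta_n)^{-1}\big)\mathbf y$. The block $\mu(t)$ depends only on $y(1),\dots,y(t-1)$. Under $\Pi_2$, $\mathbf e^\circ=\mathbf y-n^{-1/2}\boldsymbol\mu$, and this transformation has Jacobian one. Under $\Pi_1$, the log likelihood ratio of the revealed variables is therefore
$$\begin{aligned}\Lambda_n={}&\frac1{\sqrt n}\sum_{t=1}^n\Big\{\frac{\mu(t)'w(t)}\sigma+\tau\sum_i\zeta_i\frac{o_i(t)^2-q}{\sqrt q\,(1-q)}\Big\}\\
&-\frac1{2\sigma^2n}\sum_{t=1}^n|\mu(t)|^2-\frac{\tau^2}{2(1-q)}+o_p(1).\end{aligned}$$
The remainder comes from expanding the logarithms of the probabilities of the $o_i(t)$.

Since $n^{-1}\sum_tE|\mu(t)-\beta^\varepsilon(L)e(t)|^2\to0$, we may replace $\mu(t)$ by $\beta^\varepsilon(L)e(t)$. The terms in braces then form a stationary ergodic martingale difference sequence, whose two parts are uncorrelated. The martingale central limit theorem and the ergodic theorem give
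$$\Lambda_n\to N(-d_\varepsilon^2/2,d_\varepsilon^2)\ \text{ in law},\qquad d_\varepsilon^2=\frac{\|\beta^\varepsilon\|_2^2}{\sigma^2}+\frac{\tau^2}{1-q}.$$
The least mean error based on the revealed variables is $\frac12E\min(1,e^{\Lambda_n})$, which tends to $\Phi(-d_\varepsilon/2)$. By (13), $\limsup_{\varepsilon\to0}d_\varepsilon\le D$. Since $Z$ and $D$ were arbitrary, the lower bound follows.

*Step 5: a rule for the upper bound.* Take any admissible pair. Under $\Pi_1$, $\sqrt nP_n(\theta_1)\to N(0,\Sigma)$ by Lemma 1. We claim that under $\Pi_2$ the limit is $N(-Fh,\Sigma)$.

The filters are bounded in $\mathcal W$. Hence the bias of the periodogram and the error of the Riemann sum are both $O(1/n)$. Equation (3) at $\theta_{2n}$ then gives $\sqrt nEP_n(\theta_1)\to-Fh$.

For the centred part, couple the innovations as i.i.d. pairs with $E|e_n(t)-e(t)|^4\to0$. Each coordinate of $nP_n(\theta_1)$ is a quadratic form in the observations, whose matrix has Euclidean norm $O(\sqrt n)$. For centred i.i.d. pairs $(x_t,y_t)$ and $s\times s$ matrices $N_{tu}$, expansion of the variance gives
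$$\operatorname{Var}\sum_{t,u}x_t'N_{tu}y_u\le C\,(E|x_1|^4E|y_1|^4)^{1/2}\sum_{t,u}\|N_{tu}\|_E^2 .$$
The difference between the quadratic forms of the two processes is a finite sum of such bilinear forms. Each contains either the difference of the innovations or the difference of the filters as a factor. Its variance is therefore $o(n)$, which proves the claim.

Consequently, Fisher's linear rule based on $\sqrt nP_n(\theta_1)$ has both errors tending to $\Phi(-d/2)$, where $d^2=h'F\Sigma^{-1}Fh$.

*Step 6: evaluation of $d$.* Suppose that $r=1$ or that the score function is right invariant. By the Cauchy–Schwarz inequality and (12), for $b=b_\xi$,
$$|\tfrac12\xi'Fh|\le d\,\{(1+C\varepsilon)\|b\|_2^2+\kappa\|\Gamma_\Psi(b)\|_E^2\}^{1/2}.$$
Apply the Riesz representation theorem in the direct sum of $\mathcal T$ and the symmetric matrices of trace zero. It gives $\beta\in\mathcal T$, $\tau\ge0$ and $Z\in\mathcal Z$ such that $\|\beta\|_2^2+\tau^2\le d^2$ and, for all $\xi$,
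$$\tfrac12\xi'Fh=\sqrt{1+C\varepsilon}\,\langle b,\beta\rangle+\tau\sqrt\kappa\operatorname{tr}[Z\Gamma_\Psi(b)].$$
By (12), Lemma 2 and the Cauchy–Schwarz inequality, every $b\in\mathcal T$ of norm one satisfies
$$\langle b,b_h\rangle-O(\varepsilon)\le d\,\{1+c\,\gamma_r(b,Z)^2+o(1)\}^{1/2}.$$
The remainders are uniform over admissible pairs. Thus $d\ge\min_Z\max_b\Delta_r(b,Z;c)-o(1)$, which proves the upper bound. ∎

**Proof of Theorem 4.** For small $\varepsilon$, both worst-case errors are at most $1/2$ and are nondecreasing in $\kappa$.

Fix $Z$. By Lemma 2 (i), $\gamma_2(\cdot,Z)$ has a positive minimum on the unit sphere of $\mathcal T$. Hence $\max_b\Delta_2(b,Z;c)\to0$ as $c\to\infty$. Theorems 2 and 3 and monotonicity give (i).

We have $\min_Z\Delta_2(a,Z;c)=\Delta$ only when $c=0$. Passing to subsequences on which $\kappa\varepsilon^4$ converges in $[0,\infty]$ gives (ii).

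For (iii), note that $I$ and $\mathcal Z$ generate the algebra of all real $s\times s$ matrices. If the score function is not right invariant, it follows that
$$\{b\in\mathcal T:bZ\in\mathcal T\text{ for all }Z\in\mathcal Z\}$$
is a proper subspace of $\mathcal T$. By (6), $h\mapsto a$ is a linear bijection. So $\max_Z\gamma_1(a,Z)>0$ for $h$ outside a proper subspace. The preceding arguments, with Theorem 2 for $r=1$, give (iii). ∎

**Proof of Theorem 5.** Put $\varphi(b)=\max_Z\gamma_2(b,Z)^2/\|b\|_2^2$ for $0\neq b\in\mathcal W_0$. By Theorem 2, $C_s\ge\inf_b\varphi(b)$. Also $C_s\le\varphi(a)$ whenever $a$ comes from a right invariant score function.

Let $s=2$. Choose a real orthonormal basis $v,v^\perp$ with $\|bv\|_2^2\ge\|b\|_2^2/2$, and write $bv=xv+yv^\perp$. Both signs of $\sqrt2\,vv'$ occur among the matrices $\zeta I-Z$. Therefore
$$\max_Z\gamma_2(b,Z)^2\ge2\|\operatorname{Re}[bvv']\|_\infty^2\ge2\|\operatorname{Re}[bvv']v\|_2^2=2\|\operatorname{Re}x\|_2^2+\tfrac12\|y\|_2^2 .$$
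The function $x$ contains only positive powers of $z$, so $2\|\operatorname{Re}x\|_2^2=\|x\|_2^2$. The right side is thus at least $\|bv\|_2^2/2\ge\|b\|_2^2/4$. Together with (7), this gives $C_2=1/4$.

Let $s\ge3$. Choose $\omega$ and a complex unit vector $x$ with $|x^*(\operatorname{Re}b(e^{i\omega}))x|=\|\operatorname{Re}b\|_\infty$. There are real orthonormal vectors $v_1,v_2,v_3$ such that $x$ lies in the complex span of $v_2$ and $v_3$. Take
$$Z=\pm(2v_1v_1'-v_2v_2'-v_3v_3')/\sqrt6,\qquad\zeta=\pm2/\sqrt6 .$$
Then $(\zeta I-Z)x=\pm\sqrt{3/2}\,x$. With the appropriate sign,
$$\gamma_2(b,Z)^2\ge\frac32\|\operatorname{Re}b\|_\infty^2\ge\frac3{2s}\|\operatorname{Re}b\|_2^2=\frac3{4s}\|b\|_2^2 .$$

For the upper bound, use the moving average score function of order $m$ at $B=I$. Take $b_h=\phi_mI$, where $\phi_m$ is the polynomial without constant term whose real part is the $m$-th Fejér mean of $\operatorname{sign}(\cos\omega)$. By (6), $a=b_h/(s+1)$.

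We have $|\operatorname{Re}\phi_m|\le1$, and two eigenvalues of any $Z\in\mathcal Z$ differ by at most $\sqrt2$. Hence $\gamma_2(b_h,Z)^2\le2$. On the other hand, $\|b_h\|_2^2=2s\|\operatorname{Re}\phi_m\|_2^2\to2s$ as $m\to\infty$. Therefore $C_s\le1/s$. ∎
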